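\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\K}{\mathbf K}
\newcommand{\av}{\operatorname{av}}
\newcommand{\law}{\operatorname{law}}

\title{Bernoulli Factors and the Synchronization of\\ Algorithmic Thermodynamic Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two computable ergodic systems in discrete time \emph{synchronize} if they have Martin-L\"of random states whose algorithmic thermodynamic entropies stay within a constant of each other forever. We consider invertible non-atomic systems with finite Kolmogorov--Sinai entropy and computable entropy rates. If two of them synchronize, then either both have zero entropy and they have a common finite extension, or both have positive entropy and they acquire one after multiplication by Bernoulli shifts. The converse holds relative to every sufficiently strong oracle. With no oracle, any two computable Bernoulli shifts of finite positive entropy synchronize, whereas the $T,T^{-1}$ transformation synchronizes with none of them.
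\end{abstract}

\section{Introduction}

G\'acs \cite{Gac94} assigned an entropy to an individual state $x$ of a phase space with volume $\mu$. In the form used by Epstein \cite{Eps23a} it is $\mathbf H_\mu(x)=-\log\mathbf t_\mu(x)$, where $\mathbf t$ is the universal uniform test. It is finite exactly at the Martin-L\"of random states. Epstein proved that it oscillates along aperiodic trajectories having finite mutual information with the halting sequence. His bounds have the same form for all dynamics. We ask what the oscillations reveal about the dynamics that produced them.

Since $\mathbf H_\mu$ is defined only up to a bounded term, the question is when two systems can produce the same record of entropies up to a bounded error. We say that computable ergodic systems $(X,\mu,T)$ and $(Y,\nu,S)$ \emph{synchronize} if there are random states $x$ and $y$ with
$$\sup_{k\in\mathbb N}\,\bigl|\mathbf H_\mu(T^kx)-\mathbf H_\nu(S^ky)\bigr|<\infty .$$
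All our systems are invertible and preserve a probability measure. We write $h$ for Kolmogorov--Sinai entropy. A system \emph{has computable entropy} if $h$ is finite and the entropy rates of its almost decidable partitions are uniformly computable.

\medskip
\noindent\textbf{Theorem.} \textit{Let $X$ and $Y$ be non-atomic computable ergodic systems with computable entropy. If they synchronize, then either}
\begin{enumerate}
\item[(i)] \textit{$h(X)=h(Y)=0$, and $X$ and $Y$ have a common ergodic finite extension; or}
\item[(ii)] \textit{$h(X),h(Y)>0$, and there are Bernoulli shifts $B,B'$ such that $X\times B$ and $Y\times B'$ have a common ergodic finite extension.}
\end{enumerate}
\textit{The same follows if they synchronize relative to some oracle. Conversely, if (i) or (ii) holds, they synchronize relative to every sufficiently strong oracle.}

\medskip
Conditions (i) and (ii) do not mention computability. They say that the record retains what is left of the system once independent Bernoulli noise is discarded, up to a finite ambiguity. We do not know whether the assumption of computable entropy can be dropped, and we do not claim the full converse without an oracle.

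\subsection{Thermodynamics}

The closest earlier result is Epstein's No Synchronization Law \cite[Theorem 10]{Eps24}; see \cite{Eps23b} for the shift. It states that, under aperiodic dynamics, the supremum above is infinite when $(x,y)$ is random for $\mu\times\nu$ and has finite mutual information with the halting sequence. That law concerns independently prepared states, so it does not distinguish one dynamical law from another. We allow any correlation between the states. Systems that are far from isomorphic can then synchronize, with no oracle.

\medskip
\noindent\textbf{Theorem.} \textit{Let $Z$ be a computable ergodic system, possibly a single point, and let $B_1,B_2$ be computable Bernoulli shifts on finite alphabets, both of positive entropy. Then $Z\times B_1$ and $Z\times B_2$ synchronize.}

\medskip
Effective versions of Ornstein's theorem \cite{GNP14} relate shifts of equal entropy. Here the entropies may differ. Thus the record of $\mathbf H_\mu$ detects whether a system with computable entropy produces information at a positive rate, but it does not determine the rate.

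\subsection{Coin Tossing}

On the other hand, the record detects the Bernoulli property itself.

\medskip
\noindent\textbf{Corollary.} \textit{A non-atomic, totally ergodic computable system with computable entropy that synchronizes with fair coin tossing is isomorphic to a Bernoulli shift.}

\medskip
So a coin synchronizes with a die. It does not synchronize with the $T,T^{-1}$ transformation, a K-automorphism that has the same entropy as the coin \cite{Kal82}.

Section \ref{sec:bern} synchronizes Bernoulli factors by rearranging one system repeatedly while the universal test is enumerated. Section \ref{sec:code} contains the main step in the other direction: the dips of $\mathbf H_\mu$ carry a hierarchy of codes, from which sufficiently sparse computable factors can be recovered up to finitely many choices. Section \ref{sec:core} uses Austin's weak Pinsker theorem \cite{Aus18} to compute such factors with Bernoulli complements. The last two sections assemble the classification.

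\section{Computable Dynamical Systems}

We use the notions of \cite{HR09}. Logarithms have base $2$, relations between functions hold almost everywhere, and $\K$ is prefix complexity. Bernoulli shifts have finite alphabets.

\begin{definition}
A \emph{computable system} $(X,\mu,T)$ is a computable probability space with an ergodic measure-preserving map $T$ such that $T$ and $T^{-1}$ are computable on constructive $G_\delta$-sets of full measure.
\end{definition}

A set is \emph{almost decidable} if it and its complement agree almost everywhere with r.e.\ open sets. Such sets have computable measures, and they are effectively closed under Boolean operations and $T^{\pm1}$. There is an effective basis of almost decidable balls \cite{HR09}. Their finite Boolean combinations are the \emph{basic} sets, which are dense in the measure algebra. A finite-valued function is \emph{simple} if its level sets are almost decidable, and \emph{basic} if they are basic. Numerical values are taken rational. We identify finite-valued functions with partitions.

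Put $d_X=\max(0,\lceil\log\mathbf t_\mu\rceil)$. Then $\mathbf H_\mu=-d_X+O(1)$ and $\int2^{d_X}d\mu\le3$. The sets $\{d_X\ge n\}$ are uniformly r.e.\ open. Hence $d_X$ is the limit of a computable increasing sequence of basic integer functions $d_{X,s}$, with $d_{X,0}=0$.

\begin{lemma}\label{lem:dom}
\begin{enumerate}
\item If $f$ is an integrable sum of a computable sequence of nonnegative simple functions, then $f\le c\,2^{d_X}$ for some constant $c$.
\item For each fixed $c$, $\mu\{d_X\ge n-c\}=O(2^{-n-\K(n)})$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), $f$ agrees almost everywhere with a lower computable function, so universality applies. In (2), the function $n\mapsto2^n\mu\{d_X\ge n-c\}$ is lower computable and summable, so the coding theorem applies.
\end{proof}

We write $H$ for Shannon entropy. For partitions $P,Q$, we write $h(P)$ and $h(P|Q)$ for entropy rates, $P_I$ for the $P$-name on a set of times $I$, and $\langle P\rangle$ for the factor generated by $P$.

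\begin{definition}
A computable system \emph{has computable entropy} if $h(X)<\infty$ and $h(P)$ is computable uniformly in simple $P$.
\end{definition}

This holds if $h(X)=0$. It also holds if $h(X)$ is a computable real and there is a simple generator $P^*$, because $h(P)$ and $h(P^*|P)=h(X)-h(P)$ are both upper computable. Relative to the halting sequence, it holds whenever $h(X)<\infty$.

\begin{lemma}\label{lem:mark}
In a non-atomic computable system one can compute, given $N$, an almost decidable set $M$ of positive measure whose return times lie in $[N,2N)$.
\end{lemma}
\begin{proof}
Find a basic set of measure strictly between $0$ and $1/N$. Keep the visits to it that occur at least $N$ steps after the previous visit. By Kac's formula these have positive frequency. Cut each gap between kept visits into pieces of length $N$, letting the last piece absorb the remainder. Let $M$ consist of the states at which a piece begins.
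\end{proof}

The visits to $M$ cut almost every orbit into intervals, which we call \emph{blocks}.

\section{Relative Ergodic Theory}

This section lists the classical results that we use. Systems here have finite entropy, and factors are identified with invariant $\sigma$-algebras.

For factors $\mc A,\mc B$ of an ergodic system, Rokhlin's skew product theorem says that the conditional law of $\mc B$ given $\mc A$ is either almost surely non-atomic or almost surely uniform on a fixed number $r$ of atoms. In the second case $H(\mc B|\mc A)=\log r$, and $\mc B$ is \emph{finite over} $\mc A$. If also $\mc B\supseteq\mc A$, it is a \emph{finite extension}. It then has the form $(x,a)\mapsto(Tx,\varphi_x(a))$ with $a$ uniform in $\{1,\dots,r\}$, and has the same entropy as $\mc A$.

\begin{definition}
A factor $\mc W$ is a \emph{core} of a system if there is an i.i.d.\ process, possibly constant, that is independent of $\mc W$ and generates the system together with $\mc W$.
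\end{definition}

\begin{theorem}\label{thm:austin}
Let $\mc W_0$ be a factor of an ergodic system $X$.
\begin{enumerate}
\item \textup{\cite[Theorem A]{Aus18}} For every $\epsilon>0$ there is a core $\mc W\supseteq\mc W_0$ with $h(\mc W|\mc W_0)<\epsilon$.
\item \textup{(Relative generator theorem; see \cite{Sew19}.)} If $h(X|\mc W_0)<1$, then $X$ is generated by $\mc W_0$ and a partition into two sets.
\end{enumerate}
\end{theorem}

Let $\bar d_n$ be the transportation distance for the normalized Hamming metric on words of length $n$. Put
$$v_n(P|\mc W)=\mathbb E\,\bar d_n\bigl(\law(P_{[0,n)}|\mc W\vee P_{(-\infty,0)}),\ \law(P_{[0,n)}|\mc W)\bigr).$$

\begin{theorem}[\cite{Tho75,Rah78,Kie84}]\label{thm:thou}
The following hold for ergodic systems.
\begin{enumerate}
\item A core of a system is a core of every factor containing it.
\item If $\mc W$ is a core, then $\inf_nv_n(P|\mc W)=0$ for every finite partition $P$. Conversely, $\mc W$ is a core if this holds for each member of an increasing sequence of finite partitions that generates the system.
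\item Let $(W,R)$ be a process on a finite alphabet. Then $\langle W\rangle$ is a core of $\langle W,R\rangle$ if and only if the following holds. Whenever ergodic processes $(W,R^n)$, with the same first marginal, converge weakly to $(W,R)$ and $h(R^n|W)\to h(R|W)$, there are stationary triples $(W,R^n,R')$ with $(W,R')$ distributed as $(W,R)$ and $\Pr(R^n_0\ne R'_0)\to0$.
\end{enumerate}
\end{theorem}

The relative Pinsker factor $\Pi(\mc A)$ is the largest factor of zero entropy over $\mc A$. A factor $\mc R\supseteq\mc A$ is \emph{c.p.e.\ over} $\mc A$ if $\mc R\cap\Pi(\mc A)=\mc A$. By the relative Rokhlin--Sinai theorem, $\bigcap_n(\mc A\vee P_{(-\infty,-n]})$ is the part of $\Pi(\mc A)$ lying in $\mc A\vee\langle P\rangle$. We recall a standard consequence, for which the ambient system need not be ergodic; see \cite{GTW00,RW00}.

\begin{lemma}\label{lem:berg}
Let $\mc R$ be c.p.e.\ over $\mc A$, and let $\mc F\supseteq\mc A$ be a factor with $h(\mc R|\mc F)=h(\mc R|\mc A)$. Then $\mc R$ and $\mc F$ are independent given $\mc A$. In particular, this holds for $\mc F=\Pi(\mc A)$.
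\end{lemma}
\begin{proof}
The equality of entropies passes to $T^n$, and by the chain rule to every finite partition $P\subseteq\mc R$. Thus $H(P|\mc F)\ge h_{T^n}(P|\mc F)=h_{T^n}(P|\mc A)\to H(P|\mc A)$.
\end{proof}

\section{Synchronizing Joinings}

We now replace pairs of states by invariant measures. A \emph{joining} is a $T\times S$-invariant measure on $X\times Y$ with marginals $\mu$ and $\nu$.

\begin{lemma}\label{lem:join}
Two computable systems synchronize if and only if they have a joining under which $|d_X(x)-d_Y(y)|$ is essentially bounded. The joining can be chosen ergodic. Synchronization is transitive.
\end{lemma}
\begin{proof}
Under such a joining almost every pair of states is random and synchronized, and almost every ergodic component is again such a joining.

Conversely, let $x,y$ be random with $|d_X(T^kx)-d_Y(S^ky)|\le c$ for $k\ge0$, where $c\in\mathbb N$. A random orbit of a computable ergodic system visits each r.e.\ open set with frequency equal to its measure \cite{BDHMS12}. So the marginals of the empirical measures of $(T^kx,S^ky)$ converge weakly to $\mu$ and $\nu$. These empirical measures are therefore tight. Let $\rho$ be a limit point. It is invariant, because $T\times S$ is continuous on a set of full $\rho$-measure containing the orbit.

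Fix $n$, and put $U=\{d_X\ge n\}$ and $V=\{d_Y\ge n+c\}$. Take a finite union $O$ of ideal balls with $\overline O\subseteq U$ and $\mu(U\setminus O)<\epsilon$. The orbit visits the open set $(X\setminus\overline O)\times V$ only when $T^kx\in U\setminus O$, which has frequency less than $\epsilon$. Hence $\rho((X\setminus U)\times V)\le\epsilon$ for every $\epsilon$. This gives $d_Y\le d_X+c$ almost surely, and the other inequality is symmetric.

For transitivity, glue two joinings over their common marginal.
\end{proof}

A statement holds \emph{for all sufficiently strong oracles} if it holds relative to every oracle that computes a certain fixed one.

\begin{lemma}\label{lem:inv}
Let $\pi:Y\to X$ be a finite extension, for instance an isomorphism, between systems computable from some oracle. For all sufficiently strong oracles, $d_Y=d_X\circ\pi+O(1)$, and so $X$ and $Y$ synchronize.
\end{lemma}
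\begin{proof}
As a measure space over $X$, $Y$ is isomorphic to $X\times\{1,\dots,r\}$. The universal test $\mathbf t$ of this product is within a constant factor of $\mathbf t_\mu(x)$, since $\mathbf t_\mu(x)$ is a test on the product and $\frac1r\sum_a\mathbf t(x,a)$ is a test on $X$.

It remains to treat an isomorphism $\iota$ of measure spaces. Let the oracle supply, for each basic $E$ and each $n$, an open set that contains $\iota^{-1}E$ and exceeds it in measure by less than $2^{-n}$. Write the relativized function $2^d$ on the target as an effective sum $\sum_sq_s1_{E_s}$, with $q_s\ge0$ and $E_s$ basic. Replacing each $\iota^{-1}E_s$ by a sufficiently tight open cover bounds $2^d\circ\iota$ by an integrable lower computable function. Do the same for $\iota^{-1}$.
\end{proof}

\section{Bernoulli Factors}\label{sec:bern}

This section proves the first main result. Let $Z$ be a computable system and let $B_1,B_2$ be computable Bernoulli shifts of positive entropy. Put $X=Z\times B_1$ and $Y=X\times B_2$, with projection $\pi:Y\to X$. The next lemma moves a small amount of information from $Y$ into $X$, while protecting a small amount that is already there. It uses markers in the manner of \cite{KS79}.

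\begin{lemma}\label{lem:rearr}
Let $P$ on $X$ and $Q$ on $Y$ be simple, with $H(P)+H(Q)<h(B_1)$, and let $\epsilon>0$ be rational. One can compute an automorphism $\psi$ of the system $Y$, almost everywhere computable in both directions, and a simple $\hat Q$ on $X$ with values in the range of $Q$, such that
$$\nu\{P\circ\pi\circ\psi\ne P\circ\pi\}<\epsilon,\qquad\nu\{\hat Q\circ\pi\circ\psi\ne Q\}<\epsilon .$$
\end{lemma}
\begin{proof}
Write states as $(z,u,v)$, and let $0$ be a letter of $B_1$ of positive probability. We describe an enumerable family of automorphisms. The parameters are a basic partition $F$ of $Z$, integers $k\ge N$, and, for each $F$-word $f$ of length $N$, a permutation $\sigma_f$ of the pairs of words $(u,v)$ of length $N$. Each $\sigma_f$ must preserve the letter counts of $u$, those of $v$, and the positions of the first and last nonzero letters of $u$.

A \emph{marker} is a nonzero letter of the sequence $u$ preceded by $k$ zeros. Cut the stretch strictly between consecutive markers, from the left, into blocks of length $N$ and a shorter remainder. Let $\psi$ apply $\sigma_f$ to each block, where $f$ is the $F$-name of $z$ on the block. Runs of at least $N$ zeros are unchanged, so markers are preserved. Thus $\psi$ is invertible, and it commutes with the dynamics. The map that acts only on blocks inside $[-L,L]$ is a bijection given piecewise by permutations of the coordinates of $u$ and of $v$. It preserves $\nu$, and so does its pointwise limit $\psi$.

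The two probabilities in the lemma are computable from the parameters and $\hat Q$. It is therefore enough to show that suitable parameters exist. By approximation we may assume that $P$ and $Q$ depend only on $F(z)$ and the letters in $[-w,w]$. The content $(f,u,v)$ of an interval of length $N$ then determines their names on its \emph{interior}, obtained by removing $w$ positions at each end.

Choose $\gamma>0$ with $H(P)+H(Q)+5\gamma<h(B_1)$. By the ergodic theorem, with probability $1-o(1)$ as $N\to\infty$, the interior $P$-name is among $2^{(H(P)+\gamma)N}$ typical words, the interior $Q$-name is among $2^{(H(Q)+\gamma)N}$ typical words, and $u$ has probability at most $2^{-(h(B_1)-\gamma)N}$.

For each $f$, divide the words $u$ into classes according to letter counts, first and last nonzero positions, and interior $P$-name. The probability that $u$ lies in a class of size less than $2^{(H(Q)+2\gamma)N}$ is at most $o(1)+N^{O(1)}2^{-\gamma N}$. Let $C$ be a class and let $D$ be the set of words $v$ with given letter counts. List $C\times D$ so that pairs with the same interior $Q$-name are consecutive. Write this list, in order, into the rows $\{u\}\times D$ for $u\in C$. This defines $\sigma_f$.

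Each typical $Q$-name shares at most two rows with other names, and the elements of $C\times D$ are equiprobable. So, except with probability $\beta_N=o(1)$, the content is sent to a row that receives only one $Q$-name. In that case $f$ and the new $u$ determine the old interior $Q$-name. The interior $P$-name is always preserved.

Let $\theta$ be the probability of a marker at a given position. A block can start at $q$ only if the distance from the last marker before $q$ is $1$ modulo $N$. This event has probability at most $1/N+\theta$ and is independent of the content of $[q,q+N)$. Therefore time $0$ lies in the interior of a block with non-exceptional content, except with probability at most
$$(1+N\theta)\beta_N+N\theta+2w/N .$$
Take $N$ large, and then $k$ large so that $N\theta$ is small. Then $Q$ agrees, with high probability, with a measurable function of $\pi\circ\psi$. Let $\hat Q$ be a basic approximation to that function.
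\end{proof}

\begin{theorem}\label{thm:bern}
The systems $Z\times B_1$ and $Z\times B_2$ synchronize.
\end{theorem}
\begin{proof}
By symmetry and transitivity it suffices to synchronize $X$ with $Y$. Choose $J$ such that every random variable with values in $\{0\}\cup\{2^n:n>J\}$ and mean at most $4$ has entropy less than $h(B_1)/3$. This is possible because the value $2^n$ has probability at most $4\cdot2^{-n}$. Put
$$a=2^{d_X}1_{\{d_X>J\}},\qquad b=2^{d_Y}1_{\{d_Y>J\}},$$
and define $a_s\uparrow a$ and $b_s\uparrow b$ in the same way from $d_{X,s}$ and $d_{Y,s}$.

We compute automorphisms $\phi_s$ of $Y$ and simple functions $\hat b_s$ on $X$, with values in the same set. Writing $\pi_s=\pi\circ\phi_s$, we require
\begin{equation}\label{eq:stage}
\|\hat b_s\circ\pi_s-b_s\|_1,\quad\|a_s\circ\pi_{s+1}-a_s\circ\pi_s\|_1,\quad\|\hat b_s\circ\pi_{s+1}-\hat b_s\circ\pi_s\|_1\ \le\ 2^{-s}.
\end{equation}
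Start with $\phi_0=\mathrm{id}$ and $\hat b_0=0$. The first bound gives $\int\hat b_s\le4$. So Lemma \ref{lem:rearr} applies to $P=(a_s,\hat b_s)$ and $Q=b_{s+1}\circ\phi_s^{-1}$. Take $\epsilon$ small in terms of $s$ and the largest values of these functions, and set $\phi_{s+1}=\psi\circ\phi_s$ and $\hat b_{s+1}=\hat Q$. Only the current approximations are protected, so the entropy to be protected does not accumulate.

Put $\hat a_s=a_s\circ\pi_s$. Each $\pi_s$ preserves measure, so \eqref{eq:stage} gives
$$\|\hat a_{s+1}-\hat a_s\|_1\le\|a_{s+1}-a_s\|_1+2^{-s},\qquad\|\hat b_{s+1}-\hat b_s\|_1\le\|b_{s+1}-b_s\|_1+3\cdot2^{-s}.$$
The right sides are summable. Hence $\hat a_s\to\hat a$ and $\hat b_s\to\hat b$ in $L^1$. Lemma \ref{lem:dom}, applied to $\sum_s|\hat a_{s+1}-\hat a_s|$ and $\sum_s|\hat b_{s+1}-\hat b_s|$, gives $\hat a\le c\,2^{d_Y}$ and $\hat b\le c\,2^{d_X}$.

Let $\rho_s$ be the law of $(\pi_s(y),y)$. The joinings form a compact set under convergence on measurable rectangles; let $\rho$ be a limit point. For integrable $g,g'$, the quantity $\int|g(x)-g'(y)|\,d\rho$ is continuous in the joining, by approximation with finite-valued functions. Both $\int|a-\hat a|\,d\rho_s$ and $\int|\hat b-b|\,d\rho_s$ tend to $0$. So $a(x)=\hat a(y)$ and $b(y)=\hat b(x)$ almost surely under $\rho$. Therefore $2^{d_X}\le2^J+c\,2^{d_Y}$ and $2^{d_Y}\le2^J+c\,2^{d_X}$. Apply Lemma \ref{lem:join}.
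\end{proof}

\section{Codes in the Universal Test}\label{sec:code}

We next show that synchronization transmits sparse computable factors with only finite ambiguity. The proof borrows list recovery from coding theory \cite{GI01}, and it separates the members of an enumerable list by fingerprints, as in \cite{Muc02}.

\begin{lemma}\label{lem:code}
Let $\delta\le1/8$ be a power of $2$. For every $N$ above a bound computable from $\delta$, one can compute $2^{\lfloor\delta^5N\rfloor}$ sets $W\subseteq[0,N)$, called \emph{codewords}, such that
$$\delta N/2\le|W|\le2\delta N,\qquad|W\cap(W'+k)|\le2\delta^2N\quad\text{unless $W=W'$ and $k=0$}.$$
A set with fewer than $N/16$ elements contains at most $1/\delta$ codewords.
\end{lemma}
\begin{proof}
Put each position in each codeword independently with probability $\delta$. By the bounded differences inequality, each requirement fails with probability at most $2e^{-\delta^4N/2}$. There are at most $2N2^{2\delta^5N}$ requirements, so a code exists for large $N$ and can be found by search. By inclusion--exclusion, any $1/(4\delta)$ codewords cover at least $N/8-N/16$ positions.
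\end{proof}

A sequence over $\{0,1,2\}$ is \emph{$g$-sparse} if its nonzero entries are at least $g$ apart. A function $E:Y\to\{0,1,2\}$ is $g$-sparse if almost all its names are. There are at most $(2g+1)^{\lceil n/g\rceil}$ such words of length $n$, so $h(E)\le\log(2g+1)/g$. For $i\ge2$ put
$$\delta_i=4^{-i},\qquad\eta_i=\delta_i^5/4,\qquad g_i=\min\{g:\log(2g+1)/g\le\eta_i/8\}.$$

\begin{definition}
A \emph{sparse family} is a computable family of simple functions $E^j_i$, $2\le j\le i$, where $E^j_i$ is $g_i$-sparse. Its \emph{factors} are $\mc Q^j=\langle E^j_i:i\ge j\rangle$.
\end{definition}

\begin{theorem}\label{thm:finite}
Let $X,Y$ be computable systems, with $Y$ non-atomic, and let $\rho$ be an ergodic joining under which $|d_X-d_Y|$ is bounded. For every sparse family on $Y$ and all large $j$, the factor $\mc Q^j$ is finite over $X$ in $\rho$.
\end{theorem}
\begin{proof}
Write $d=d_Y$ and $d_s=d_{Y,s}$, and let $|d_X-d|\le c/2$. The construction below is effective uniformly in $j$, which we usually suppress. It does not use $X$, $\rho$ or $c$.

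Put $Q_i=(E_j,\dots,E_i)$, which takes at most $3^i$ values. For $i=j,j+1,\dots$ we choose first a list size $L_i$ and then a length $N_i$. It is essential that $L_i$ does not depend on $N_i$. We take $N_i$ so large that $N_i\ge8N_{i-1}$ if $i>j$, that
\begin{equation}\label{eq:N}
2\log\bigl(16(i+1)N_i^2L_i\bigr)/N_i\le\eta_{i+1}/4,
\end{equation}
and that the finitely many other estimates below requiring large $N_i$ hold. Each has a threshold computable from data chosen earlier. Lemma \ref{lem:mark} cuts orbits into \emph{$i$-blocks} with lengths in $[N_i,2N_i)$. Blocks of different levels need not be nested.

\medskip\noindent\emph{Step 1: hash functions.}
Let $I$ be an interval with $N_i\le|I|<2N_i$, considered up to translation. A \emph{list system} $\mc L$ on $I$ assigns a set $\mc L(J)$ of $Q_{i-1}$-words to each subinterval $J$ with $N_{i-1}\le|J|<2N_{i-1}$. Let $C(\mc L)$ be the set of $Q_i$-words on $I$ with two properties:
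\begin{itemize}
\item the $E_i$-track is $g_i$-sparse;
\item after fewer than $2N_{i-1}$ positions are removed at each end, $I$ can be cut into such intervals $J$ so that the $Q_{i-1}$-word on each $J$ belongs to $\mc L(J)$.
\end{itemize}
For $i=j$ there is one list system on $I$, and only the first property is required.

Suppose that $|\mc L(J)|\le L_{i-1}\sum_{k\in J}w_k$ for nonnegative weights $w_k$ whose mean on $I$ is at most $i$. We claim that
\begin{equation}\label{eq:small}
|C(\mc L)|\le2^{\eta_iN_i}.
\end{equation}
There are at most $(2g_i+1)2^{\eta_iN_i/4}$ sparse tracks, which settles $i=j$. For $i>j$, a cut has $m$ pieces, where $N_i/(4N_{i-1})\le m\le2N_i/N_{i-1}$. By the inequality of arithmetic and geometric means, the number of choices on these pieces is at most
$$(2iN_iL_{i-1}/m)^m\le(8iN_{i-1}L_{i-1})^{2N_i/N_{i-1}}.$$
There are at most $(2N_{i-1})^{2N_i/N_{i-1}+1}$ cuts and $3^{4iN_{i-1}}$ choices at the ends. By \eqref{eq:N} for $i-1$, the total is at most $2^{\eta_iN_i/2}$ times a number independent of $N_i$. This proves \eqref{eq:small} for large $N_i$.

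There are at most $2^{\kappa_iN_i}$ list systems, where $\kappa_j=1$ and $\kappa_i=1+2N_{i-1}3^{2iN_{i-1}}$ for $i>j$. Set
$$\ell_i=\lceil\kappa_i/\eta_i\rceil+1,\qquad L_i=\ell_i/\delta_i .$$
The code of Lemma \ref{lem:code} for $(\delta_i,N_i)$ has at least $2^{3\eta_iN_i}$ codewords. Map the $Q_i$-words with lengths in $[N_i,2N_i)$ to these codewords at random. For a set satisfying \eqref{eq:small}, the probability that some $\ell_i+1$ of its words have the same image is at most
$$2^{(\ell_i+1)\eta_iN_i-3\ell_i\eta_iN_i}\le2^{-\ell_i\eta_iN_i}<2^{-\kappa_iN_i}.$$
So we can compute a map $\chi_i$ that is at most $\ell_i$-to-one on every $C(\mc L)$ satisfying \eqref{eq:small}.

\medskip\noindent\emph{Step 2: a list for every block.}
For $e\in\mathbb N^I$, let $\av(e)$ be the mean of $2^{e_k}$ over $I$. Let $A_i(y)$ be the mean of $2^{d(S^ky)}$ over the $i$-block containing time $0$. In each $i$-block $I$, with $Q_i$-name $q$, mark the positions $\min I+\chi_i(q)$. Let $V_i$ be the set of states whose time $0$ is marked. Summing over blocks gives $\int_{V_i}A_i\le2\delta_i\int2^d\le6\delta_i$. Hence $\sum_{2\le j\le i}2^i1_{V^j_i}A^j_i$ is integrable. By Lemma \ref{lem:dom} there is $c_0$, independent of $j$ and $i$, with
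\begin{equation}\label{eq:loud}
2^d\ge2^{i-c_0}A_i\quad\text{on }V_i .
\end{equation}
Thus the codeword stands out even in a block where $d$ is large throughout.

Call a codeword $W$ \emph{visible} in $e$ if $2^{e_k}\ge64\av(e)$ for all $k\in\min I+W$. Fewer than $N_i/32$ positions satisfy this inequality, so at most $1/\delta_i$ codewords are visible. Define recursively
$$\Lambda_i(e)=\{q\in C(\mc L):\chi_i(q)\text{ is visible in }e\},\qquad\text{where }\mc L(J)=\Lambda_{i-1}(e|_J).$$
By induction and \eqref{eq:small} with $w_k=1$, we have $|\Lambda_i(e)|\le L_i$. When $j\ge c_0+2c+6$, induction and \eqref{eq:loud} also give the following for almost every $y'$.
\begin{quote}
$(*)$ If $I$ is an $i$-block of $y'$ and $|e_k-d(S^ky')|\le c$ on $I$, then the $Q_i$-name of $y'$ on $I$ belongs to $\Lambda_i(e)$.
\end{quote}
Indeed, the $(i-1)$-blocks of $y'$ inside $I$ supply the cut, and $2^{e_k}\ge2^{i-c_0-2c}\av(e)$ at marked positions.

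\medskip\noindent\emph{Step 3: enumerable lists.}
Let $I$ be the $i$-block of $y$ containing $0$. Put $e^s=(d_s(S^ky))_{k\in I}$, and let $e$ be its final value. Suppose that $A_i(y)\le i$; this fails with probability at most $3/i$. We claim that $\bigcup_s\Lambda_i(e^s)$ has at most $iL_i$ elements.

The union lies in $C(\mc L^*)$, where $\mc L^*(J)=\bigcup_s\Lambda_{i-1}(e^s|_J)$. The vector $e^s|_J$ takes at most $1+\sum_Je_k\le\sum_J2^{e_k}$ values. So \eqref{eq:small} holds for $\mc L^*$, with $w_k=2^{e_k}$. Next, group the stages by the integer $t$ for which $2^t\le\av(e^s)<2^{t+1}$. There are at most $i$ groups. If $e^*$ is the largest vector in a group, every codeword visible during that group lies, after translation by $\min I$, in $\{k:2^{e^*_k}\ge64\cdot2^t\}$. This set has fewer than $N_i/16$ elements. Thus at most $i/\delta_i$ codewords are ever visible, and the claim follows from the choice of $\chi_i$.

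For arbitrary $y$, list the words of $\Lambda_i(e^0),\dots,\Lambda_i(e^s)$ in order of first appearance, and let $\Gamma_{i,s}(y)$ retain at most the first $iL_i$. This is a simple function, constant along blocks, that increases with $s$ to a limit $\Gamma_i(y)$. By the claim, $\Gamma_i(y)\supseteq\Lambda_i(e)$ when $A_i(y)\le i$.

For each integer $m$ with $0\le m\le i^2L_i$, search for a stage $s(m)$ with $\int|\Gamma_{i,s(m)}|\,d\nu>(m-1)/i$. Let $m_i$ be the largest $m$ for which the search halts. Then $\int|\Gamma_i|\,d\nu\le m_i/i$, and so
\begin{equation}\label{eq:settled}
\nu\{\Gamma_{i,s(m_i)}\ne\Gamma_i\}\le1/i .
\end{equation}

\medskip\noindent\emph{Step 4: fingerprints.}
The bounds $L_i$ grow with $i$, so one more code is needed. Suppose the search for $s(m)$ halts. Consider an $i$-block with name $q$. Its \emph{$m$-fingerprint} consists of its length and a set of pairs (position, letter). For each word other than $q$ in $\Gamma_{i,s(m)}$, the set contains the first position at which that word differs from $q$, paired with the letter of $q$ there. The number of possible fingerprints is at most $N_i(2N_i3^i+1)^{iL_i}$, a polynomial in $N_i$.

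Let $n=n(j,i,m)\ge i$ be a computable injective numbering of triples. For $1\le a\le n$, take the code for $(2^{-n-a},N_i)$. The numbers $n$ and $a$ that can occur are bounded independently of $N_i$. So, for large $N_i$, all these codes exist and we can assign distinct codewords to distinct fingerprints. Mark in each $i$-block the codeword of its $m$-fingerprint, and let $F_{n,a}$ be the set of states whose time $0$ is marked. Since $\nu(F_{n,a})\le2^{1-n-a}$, the function
$$\sum_n\ \sum_{\K(n)\le a\le n}2^n1_{F_{n,a}}$$
has integral at most $4\sum_n2^{-\K(n)}$. Its terms can be enumerated. Lemma \ref{lem:dom} gives a constant $c_1$ with $d\ge n-c_1$ on $F_{n,\K(n)}$, whenever this set is defined.

\medskip\noindent\emph{Step 5: two conditional samples.}
Fix $j\ge c_0+2c+6$ and let $i$ be large. Put $n=n(j,i,m_i)$, $\delta=2^{-n-\K(n)}$ and $F=F_{n,\K(n)}$. Then $\nu(F)\ge\delta/4$. Let $\lambda$ be the law of two conditionally independent samples $y,y'$ from $\rho$ given $x$. It is stationary, and almost surely $|d(S^ky)-d(S^ky')|\le c$ for all $k$.

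The function $p(x)=\rho(y\in F\,|\,x)$ vanishes outside $\{d_X\ge n-c_1-c\}$. By Lemma \ref{lem:dom}, that set has measure at most $c_2\delta$, with $c_2$ independent of $i$. Cauchy--Schwarz gives
$$\lambda(F\times F)=\int p^2d\mu\ge\frac{\nu(F)^2}{c_2\delta}\ge\frac{\delta}{16c_2}.$$
Let $G$ be the event that $y$ and $y'$ have the same $i$-block at time $0$ and the same $m_i$-fingerprint on it. A block of $y$ of this kind contains at most $2\delta N_i$ positions marked for both states. Any other block of $y$ meets at most three blocks of $y'$, and contains at most $6\delta^2N_i$ such positions by Lemma \ref{lem:code}. Averaging over blocks gives $\lambda(F\times F)\le2\delta\lambda(G)+6\delta^2$. Hence
$$\lambda(G)\ge\frac1{32c_2}-3\delta .$$

By $(*)$ and Step 3, outside an event of probability $4/i$, the event $G$ implies that the name $q'$ of $y'$ on the common block lies in $\Gamma_{i,s(m_i)}(y)$. Then $q'$ equals the name of $y$. Otherwise the fingerprint of $y$ would contain a pair that is false for $q'$, while every pair in the fingerprint of $y'$ is true for $q'$.

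As $i\to\infty$, the $i$-block at time $0$ contains any fixed interval with probability tending to $1$. So, with probability at least $1/(32c_2)$, the states $y$ and $y'$ have the same full name for every $E^j_i$. The conditional law of $\mc Q^j$ given $x$ therefore has atoms with positive probability. Since $\rho$ is ergodic, $\mc Q^j$ is finite over $X$.
\end{proof}

\section{Computable Cores}\label{sec:core}

To apply Theorem \ref{thm:finite} to a core, we need an effective form of Austin's theorem. We search for finite certificates, similar to those used in \cite{AGTW21} to show that relative Bernoullicity is a $G_\delta$ property. This is the only place where computable entropy is needed.

\begin{lemma}\label{lem:core}
A non-atomic computable system $Y$ with computable entropy has a sparse family all of whose factors are cores. If $h(Y)>0$, it also has a sparse family all of whose factors have positive entropy.
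\end{lemma}
\begin{proof}
Take a computable increasing generating sequence of basic partitions, and let $P^2,P^3,\dots$ list each of its members infinitely often. Fix $j$. At step $i\ge j$ we choose $E_i$ and an integer $n_i$. Put $P=P^i$ and $\epsilon=1/i$. Choose $g\ge g_i$ such that
\begin{equation}\label{eq:budget}
\log(2g+1)/g\le2^{-i}/(k^2n_k)\qquad\text{for }j\le k<i .
\end{equation}
The candidates for $E_i$ are the basic functions with values in $\{0,1,2\}$, made $g$-sparse by deleting each nonzero entry that has another at distance less than $g$. They are dense among the measurable $g$-sparse functions. For a candidate and integers $n,m$, put
$$Q=(E_j,\dots,E_i),\qquad\mc A=Q_{[-m,m]},\qquad\mc B=\mc A\vee P_{[-m,0)}.$$
Search for a candidate and $n,m$ with
\begin{align}
\mathbb E\,\bar d_n\bigl(\law(P_{[0,n)}|\mc B),\law(P_{[0,n)}|\mc A)\bigr)&<\epsilon,\label{eq:a}\\
H(P_{[0,n)}|\mc B)&<n\,h(P|Q)+\epsilon^2,\label{eq:b}
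\end{align}
and set $n_i=n$. All terms are computable, since $h(P|Q)=h(P\vee Q)-h(Q)$.

The search halts. Both conditions are open under convergence in measure, so it suffices to find a measurable $g$-sparse solution. Take $M$ with return times in $[g,2g)$, and let $\mc W_0=\langle E_j,\dots,E_{i-1},1_M\rangle$. By Theorem \ref{thm:austin}(1) there is a core $\mc W\supseteq\mc W_0$ with $h(\mc W|\mc W_0)<1/(2g)$. By Abramov's formula, the system induced by $\mc W$ on $M$ has entropy less than $1$ over the one induced by $\mc W_0$. Theorem \ref{thm:austin}(2) gives it a relative generator with two sets. Let $E_i$ be $1$ and $2$ on these sets, and $0$ outside $M$. Then $\langle Q\rangle=\mc W$. Choose $n$ with $v_n(P|\mc W)<\epsilon$. By martingale convergence, \eqref{eq:a} and \eqref{eq:b} hold for large $m$.

Now let $\mc Q=\mc Q^j$ be the final factor, and consider step $i$ again. Put $\mc C=\mc Q\vee P_{(-\infty,0)}$. By \eqref{eq:budget}, the later functions have total entropy at most $\epsilon^2/n$. Thus
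$$H(P_{[0,n)}|\mc C)=n\,h(P|\mc Q)\ge n\,h(P|Q)-\epsilon^2>H(P_{[0,n)}|\mc B)-2\epsilon^2 .$$
By Pinsker's inequality, the laws of $P_{[0,n)}$ given $\mc C$ and given $\mc B$ are within $\epsilon$ in expected total variation, and hence in expected $\bar d_n$. By \eqref{eq:a}, the laws given $\mc C$ and given $\mc A$ are within $2\epsilon$. Since $\mc A\subseteq\mc Q\subseteq\mc C$ and $\bar d_n$ is convex, so are the laws given $\mc Q$ and given $\mc A$. Therefore $v_n(P^i|\mc Q)\le4/i$, and $\mc Q$ is a core by Theorem \ref{thm:thou}(2).

Finally, suppose $h(Y)>0$, and take $M$ with return times in $[g_j,2g_j)$. The subsets of $M$ generate $Y$, so one of them has positive entropy rate. By approximation, so does the intersection of $M$ with some basic set. Find such an intersection by search, let $E^j_j$ be its indicator, and let $E^j_i=0$ for $i>j$.
\end{proof}

\section{Finite Extensions}

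Rudolph \cite{Rud78} proved that a finite extension of a Bernoulli shift with no finite rotation factor is Bernoulli. We need the relative form of his theorem, and include a proof for completeness. Step 2 is a version of his nesting idea: keep the stretches on which two names agree, and resample the others.

\begin{lemma}\label{lem:rud}
Let $\Omega$ be an ergodic finite extension of a finite entropy system with core $\mc W$. Then $\Pi(\mc W)$, taken in $\Omega$, is finite over $\mc W$ and is a core of $\Omega$.
\end{lemma}
\begin{proof}
Let $P$ be the i.i.d.\ complement of $\mc W$. By Lemma \ref{lem:berg}, the process $P$ is independent of $\Pi(\mc W)$. Hence $H(\Pi(\mc W)|\mc W)=H(\Pi(\mc W)|\mc W\vee\langle P\rangle)<\infty$. Replacing $\mc W$ by $\Pi(\mc W)$, we may assume that $\Omega$ is c.p.e.\ over $\mc W$.

Let $W$ be a finite generator of $\mc W$, given by Krieger's theorem. Then $\Omega$ is generated by $W$ and $R=(P,C)$. Here the \emph{color} $C_0$ is uniform on $\{1,\dots,r\}$ and independent of the processes $W,P$. Successive colors are related by permutations determined by $W,P$.

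\medskip\noindent\emph{Step 1: erasing a few letters.}
Let $m>r$, and adjoin independent labels $\xi_k$, uniform on $\{1,\dots,m\}$. For a set $U$ of labels, let $\mc X_U$ be generated by $W$, $\xi$ and the letters $P_k$ with $\xi_k\in U$. Put $\Pi_U=\Pi(\mc X_U)$ and $f(U)=H(\Pi_U|\mc X_U)$. We show that $f(U)=0$ when $|U|=m-r$.

For $U'\supseteq U$, the factor $\mc X_{U'}$ is c.p.e.\ over $\mc X_U$, because the additional letters are conditionally independent. Lemma \ref{lem:berg} gives $f(U)=H(\Pi_U|\mc X_{U'})$. Taking all labels for $U'$ shows that $f(U)\in\{\log1,\dots,\log r\}$. Also $f(\emptyset)=0$, since $\xi$ is independent of $\Omega$.

The factor $\Pi_U$ is c.p.e.\ over $\Pi_{U\cap V}$, and
$$h(\Pi_U|\Pi_V)=|U\setminus V|\,H(P)/m=h(\Pi_U|\Pi_{U\cap V}).$$
So $\Pi_U$ and $\Pi_V$ are independent given $\Pi_{U\cap V}$. They remain so when we also condition on $\mc X_U\subseteq\Pi_U$ and $\mc X_V\subseteq\Pi_V$. Therefore
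$$f(U)+f(V)-f(U\cap V)=H(\Pi_U\vee\Pi_V|\mc X_{U\cup V})\le f(U\cup V).$$
By symmetry $f(U)$ depends only on $|U|$, and this inequality makes it convex in $|U|$. Once positive, it is strictly increasing. Since it takes at most $r$ values, it vanishes at $m-r$.

For a fixed $U$ of this size, call the labels together with the retained letters the \emph{erased version} of $P$. We have shown that the enlarged system is c.p.e.\ over $W$ and the erased version. Each letter is erased with probability $r/m$.

\medskip\noindent\emph{Step 2: matching the colors.}
We verify the criterion of Theorem \ref{thm:thou}(3). Let $(W,R^n)$, with $R^n=(P^n,C^n)$, be a sequence as in that criterion. Let $\mc J$ be the compact set of all subsequential weak limits of stationary triples $(W,R^n,R')$ in which $(W,R')$ is distributed as $(W,R)$. We write its members as laws of $(W,R,R')$. It suffices to find one with $R=R'$, since the argument applies to every subsequence as well. We use repeatedly that conditional entropy rates are upper semicontinuous.

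Since $h(R|W,P)=0$, we have $h(R^n|W,P^n)\to0$, and hence $h(P^n|W)\to h(P|W)$. The criterion applied to $P$ gives couplings of $(W,P^n)$ with $(W,P)$, which we extend to the colors. So some member of $\mc J$ has $P=P'$. Among these choose $\lambda$ minimizing $\beta=\lambda\{C_0\ne C'_0\}$. Under $\lambda$ the colors agree at all times or at no time. Suppose $\beta>0$.

Take triples converging to $\lambda$, and fix $m$. Adjoin independent labels, and let $\tilde P$ be the erased version of $P'$. Let $e_k$ indicate $R^n_k\ne R'_k$. Let $G_k$ be $R'_k$ if $e_k=0$, and a blank otherwise. Put $Z=(W,\tilde P,e)$. Sample $R''$ from the conditional law of $R'$ given $(Z,G)$, independently of everything else. Then $(W,\tilde P,R'')$ has the law of $(W,\tilde P,R')$. Moreover $R''_k=R^n_k$ when $e_k=0$, and $P''_k=P'_k$ at retained positions. The number $h_*=h(R'|W,\tilde P)$ does not depend on $n$, and
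$$h(R''|Z,R^n,R')=h(R'|Z,G)=h(R'|Z)-h(G|Z)\ge h_*-h(e)-h(G|Z).$$

Pass to a weak limit of all these processes. In the limit $e$ is constant in time, and equals $1$ with probability $\beta$. By ergodicity, conditioning on its value changes neither the law of $(W,\tilde P,R')$ nor that of $(W,\tilde P,R'')$. So in the limit $h(e)=0$ and $h(G|Z)=(1-\beta)h_*$. Upper semicontinuity gives
$$h(R''|Z,R,R')\ge\beta h_* .$$
The event $e=0$ contributes nothing to the left side. Thus, conditionally on $e=1$,
$$h(R''|W,\tilde P,R,R')=h_*=h(R''|W,\tilde P).$$
By Step 1 and Lemma \ref{lem:berg}, on this event $R''$ is independent of $R$ given $(W,\tilde P)$. The color $C''_0$ is uniform given $(W,\tilde P)$, so it equals $C_0$ with conditional probability $1/r$.

The law of $(W,R,R'')$ is therefore a member of $\mc J$ with
$$\Pr(P_0\ne P''_0)\le r/m,\qquad\Pr(C_0\ne C''_0)=\beta(1-1/r).$$
A limit point as $m\to\infty$ contradicts the minimality of $\beta$. Hence $\beta=0$.
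\end{proof}

\section{Classification of Discrete Dynamics}

We can now prove the second main result.

\begin{theorem}\label{thm:main}
For non-atomic computable systems $X,Y$ with computable entropy, the following are equivalent.
\begin{enumerate}
\item They synchronize relative to some oracle, possibly the empty one.
\item They synchronize relative to all sufficiently strong oracles.
\item Either $h(X)=h(Y)=0$ and $X,Y$ have a common ergodic finite extension, or $h(X),h(Y)>0$ and $X\times B$, $Y\times B'$ have one for some Bernoulli shifts $B,B'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1).

Assume (1). All preceding arguments relativize, so we suppress the oracle. Work in an ergodic joining given by Lemma \ref{lem:join}, with coordinate factors $\mc X,\mc Y$. If $h(Y)>0$, Lemma \ref{lem:core} and Theorem \ref{thm:finite} give a factor of positive entropy that is finite over $\mc X$. Hence $h(X)>0$, and symmetrically. The same two results give cores $\mc X_0$ of $\mc X$ and $\mc Y_0$ of $\mc Y$ such that $\mc X_0$ is finite over $\mc Y$ and $\mc Y_0$ is finite over $\mc X$.

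If both entropies vanish, then $\mc X_0=\mc X$ and $\mc Y_0=\mc Y$, and the joining itself is a common finite extension.

Otherwise, apply Lemma \ref{lem:rud} to the finite extension $\mc X\vee\mc Y_0$ of $\mc X$. It has a core $\mc X_1$ that is a finite extension of $\mc X_0$. Similarly, $\mc Y\vee\mc X_0$ has a core $\mc Y_1$ that is a finite extension of $\mc Y_0$. By Theorem \ref{thm:thou}(1), $\mc X_1\vee\mc Y_0=\mc X_1\vee\mc B_1$ for a Bernoulli factor $\mc B_1$ independent of $\mc X_1$. Both inclusions in
$$\mc X_0\vee\mc B_1\ \subseteq\ \mc X_1\vee\mc Y_0\ \subseteq\ \mc X_1\vee\mc Y_1$$
are finite extensions. So the system $\Omega$ defined by $\mc X_1\vee\mc Y_1$ is a finite extension of $X_0\times B_1$. By symmetry it is also a finite extension of some $Y_0\times B_2$. Write $X\cong X_0\times C_1$ and $Y\cong Y_0\times C_2$ with $C_1,C_2$ Bernoulli. Then $\Omega\times C_1\times C_2$ is an ergodic finite extension of both $X\times(B_1\times C_2)$ and $Y\times(B_2\times C_1)$. This proves (3).

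Assume (3), and let $\Omega$ be the common extension. By Krieger's theorem, every ergodic system of finite entropy has a model as a shift on a finite alphabet, and this model is computable from an oracle. We use such models for the auxiliary systems. In the case of zero entropy, (2) follows from Lemma \ref{lem:inv} and transitivity. In the other case, Theorem \ref{thm:austin}(1) gives $X\cong X_0\times C$ with $C$ Bernoulli of positive entropy. For all sufficiently strong oracles, consecutive systems in the chain
$$X,\qquad X_0\times C,\qquad X_0\times(C\times B),\qquad\Omega$$
synchronize. The middle link is Theorem \ref{thm:bern}, and the other two are Lemma \ref{lem:inv}. The same argument links $Y$ to $\Omega$, and (2) follows.
\end{proof}

\begin{corollary}
Let $(X,\mu,T)$ be a non-atomic computable system with computable entropy, with every power $T^r$, $r\ge1$, ergodic. If $X$ synchronizes with a computable Bernoulli shift of positive entropy, then it is isomorphic to a Bernoulli shift.
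\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, $X$ is a factor of an ergodic finite extension of a Bernoulli shift. By Lemma \ref{lem:rud} with trivial $\mc W$, that extension is the product of a rotation on $r$ points with a Bernoulli shift $B$. Since $T^r$ is ergodic, the restriction of the factor map to one of the $r$ copies of $B$ still has image measure $\mu$. So $T^r$ is a factor of the $r$th power of $B$. Factors and roots of Bernoulli shifts are Bernoulli \cite{Orn74}.
\end{proof}

The $T,T^{-1}$ transformation is $(\omega,\zeta)\mapsto(\sigma\omega,\sigma^{\omega_0}\zeta)$, where $\omega,\zeta$ are independent fair sequences in $\{-1,1\}^{\mathbb Z}$ and $\sigma$ is the shift. It has entropy $1$ and the simple generator $(\omega_0,\zeta_0)$, so it has computable entropy. It is a K-automorphism and is not Bernoulli \cite{Kal82}. This gives the following.

\begin{corollary}
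The $T,T^{-1}$ transformation synchronizes with no computable Bernoulli shift of positive entropy.
\end{corollary}

\end{document}
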